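# Control constraints can make the combination technique diverge in the optimal control of random PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combination technique (CT) of Nobile and Vanzan approximates the optimal control of a random PDE by a linear combination of minimizers computed with small tensor product quadrature formulae. We show that it can fail completely when the control has box constraints. We consider elliptic tracking problems in dimension $d\le3$, with countably many uniform random variables of amplitudes $\lambda j^{-s}$, $s>1$, Gauss–Legendre formulae and exact spatial solves.

Suppose that one regular point of the nominal free boundary responds to the random variables at the natural order. Then, for every $\varepsilon>0$, the error on the a-priori multi-index sets exceeds $W^{1-\varepsilon}$ for arbitrarily large values of the work $W$. The exponent $1$ is sharp. At small amplitude, the hypothesis holds for every strictly complementary nominal problem with a regular free boundary point and almost every choice of independent spatial modes.

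Under a one-sided hypothesis, verified for two families of problems, no choice of multi-indices and coefficients converges faster than a power of $1/\log W$. Combining the adjoint variables and then projecting meets the same barrier, in a one-dimensional class and in the worst case over a linear control cost. In contrast, a defect correction built on the same formulae attains every algebraic rate below $2s-1$.

## 1. Introduction

This work asks whether the combination technique for Optimal Control Problems (OCPs) under uncertainty remains a high-dimensional method when the control is constrained. The model problem is

$$
\begin{cases}
\displaystyle\min_{a\le u\le b}\ \tfrac12\,\mathbb E\big[\|y(\zeta)-y_d\|^2_{L^2(D)}\big]+\tfrac\nu2\|u\|^2_{L^2(D)},\\[2mm]
\text{where }-\nabla\cdot(\kappa(\zeta)\nabla y(\zeta))=\phi+u\ \text{ in }D,
\end{cases}\tag{1.1}
$$

with a deterministic control $u$ and independent random variables $\zeta=(\zeta_1,\zeta_2,\dots)$.

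Tensor product Gaussian quadrature preserves the convexity of (1.1), but its cost is exponential in the number of variables. Sparse grids are cheaper, but they have negative weights. Nobile and Vanzan [12], building on [7] and on multi-index stochastic collocation [9], proposed to solve many small tensor product OCPs and to combine their minimizers linearly. Their analysis concerns unconstrained controls and finitely many variables, and it assumes a product bound on the mixed differences of the minimizers. Control constraints and infinitely many variables are named there as the next steps. In [13] the same authors treat constraints by combining the adjoint variables and projecting the result, but they prove convergence only without constraints.

There were good reasons to expect both extensions to work. For linear functionals of the probability measure, sparse combinations converge at dimension-independent rates [9, 16]. Abstract versions of this fact hold once product bounds are assumed [14]. Moreover, the projection onto the admissible set is nonexpansive, so box constraints do no harm to a single quadrature formula with positive weights, such as the quasi-Monte Carlo rule of [8].

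We prove that the two extensions are in general incompatible.

1. **Divergence (Theorem 4.1).** If the random variables move a regular point of the free boundary at the natural order (Assumption 1), the error of the a-priori CT grows almost linearly in the work along a subsequence. No sign condition is needed, and $s$ may be arbitrarily large. For locally smooth data, the combined adjoint variable diverges as well.
2. **A logarithmic barrier (Theorem 4.2).** If the quadrature error has a fixed sign near a part of the free boundary (Assumption 2), every linear combination of tensor product controls converges at most logarithmically. This includes adaptive multi-index sets and optimized coefficients. Two further lower bounds address the projected adjoint formula of [13] with tensor product quadrature.
3. **Validity of the hypotheses (Section 5).** Assumption 1 is generic at small amplitude. For every $\nu>0$ it also holds for the data and modes of the one-dimensional test of [12], with small, algebraically decaying amplitudes and a small upper bound. Both assumptions are verified at every amplitude for two explicit families with $\nu$ large.

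As a complement, Theorem 4.3 shows that the same quadrature formulae give the sparse grid rate if one combines defects at a common control. Its ingredients are known, namely the estimates of [2, 16] and a gradient correction as in MG/OPT [15]. We include it to show that the failure comes from combining minimizers.

Breakdown of the CT has been observed for noncommuting projections [10], and the effect of kinks on dimensional decompositions is studied in [6]. The mechanism here is different, and to our knowledge the lower bounds are new. The Laplace transform of the CT with respect to its level is an expectation over a random tensor product formula. An argument of Littlewood–Offord type (cf. [3]) shows that the free boundary of this random problem rarely visits a prescribed point. Propagation of smallness for holomorphic functions then rules out a slowly growing CT.

Sections 2 and 3 fix the setting and recall the method. Section 4 states the theorems and Section 5 verifies their hypotheses. The theorems are proved in the Appendix.

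## 2. Problem setting

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, and let $\|\cdot\|$ be the norm of $L^2(D)$. The state space is $V=H^1_0(D)$, except in one example, where $V=\{v\in H^1(0,1):v(0)=0\}$. The variables $\zeta_j$ are independent and uniform on $[-1,1]$, and

$$
\kappa(x,\zeta)=\exp\Big(\sum_{j\ge1}\lambda_j\zeta_j\psi_j(x)\Big),\qquad \lambda_j=\lambda j^{-s},\quad \lambda>0,\quad s>1 .
$$

We assume $\|\psi_j\|_\infty\le1$ and $\sum_jj^{-s}\|\psi_j\|_{C^{0,\theta}(\overline D)}<\infty$ for some $\theta\in(0,1)$. Further, $\phi,y_d\in L^\infty(D)$, $\nu>0$, and $a<b$ are real numbers. The letters $c,C$ denote positive constants that may change from line to line.

Let $S(\zeta)$ be the solution operator of the state equation, and put $S_0=S(0)$. The adjoint variable of a control $v$ is given by the affine map

$$\mathcal A(\zeta)v=S(\zeta)\big(y_d-S(\zeta)(\phi+v)\big).$$

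Let $\mathbb F$ be the set of sequences $\beta$ of positive integers with $\beta_j=1$ for all but finitely many $j$. We write $\mathbf 1=(1,1,\dots)$, and $e_j$ for the unit sequences. The formula $Q^\beta$ is the tensor product of the $\beta_j$-point Gauss–Legendre formulae and has $\prod_j\beta_j$ nodes. We set $Q^\infty=\mathbb E$ and

$$\mathcal A^\beta=Q^\beta[\mathcal A],\qquad H^\beta=Q^\beta[S^2].$$

Let $J^\beta$ be the objective of (1.1) with $Q^\beta$ in place of $\mathbb E$. Its constrained minimizer is characterized by

$$
u^\beta=P(w^\beta),\qquad \nu w^\beta=\mathcal A^\beta u^\beta,\qquad P(t)=\min\{b,\max\{a,t\}\}.
$$

We write $u=u^\infty$ and $w=w^\infty$. The problem with $\beta=\mathbf 1$ has $\kappa\equiv1$ and is called *nominal*. Since $v\mapsto\nu v-\mathcal A^\beta v$ is strongly monotone with constant $\nu$,

$$
\nu\|u^{\beta'}-u^\beta\|\le\|(\mathcal A^{\beta'}-\mathcal A^\beta)u^{\beta'}\| .\tag{2.1}
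$$

Subtracting the optimality conditions gives

$$
\nu(w^{\beta'}-w^\beta)=(\mathcal A^{\beta'}-\mathcal A^\beta)u^{\beta'}-H^\beta(u^{\beta'}-u^\beta).\tag{2.2}
$$

**Lemma 2.1.** *Let $K\subset D$ be a closed ball and $Y=L^2(D)\cap C(K)$. The following hold uniformly in $\zeta$, in $\beta$, and for bounded $\lambda$.*

1. *The functions $w^\beta$, $\beta\in\mathbb F\cup\{\infty\}$, are bounded in $C^{1,\theta}(K)$.*
2. *$\|\partial_{j_1}\cdots\partial_{j_k}S(\zeta)\|_{L^2\to Y}\le C\lambda_{j_1}\cdots\lambda_{j_k}$ for $0\le k\le3$.*
3. *If $\beta,\beta'\in\mathbb F$ differ only in the $j$-th entry, then $\|w^{\beta'}-w^\beta\|_Y\le C\lambda_j^2$.*

*Proof.* The coefficients are uniformly elliptic and uniformly Hölder continuous, and the controls are bounded. The first claim follows from the $L^\infty$ estimate and the interior $C^{1,\theta}$ estimate [5, Chapter 8].

For the second claim, differentiate the state equation. Each derivative solves the same equation with a source in divergence form, built from lower derivatives and the bounded factors $\lambda_j\psi_j$. Apply the energy estimate and, on nested balls, the interior $W^{1,4}$ estimate [4, Chapter 7]. Since $d\le3$, we have $L^2\subset W^{-1,4}$ and $W^{1,4}\subset C^0$.

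All Gauss–Legendre formulae agree on affine functions. The second claim therefore gives $\|(\mathcal A^{\beta'}-\mathcal A^\beta)u^{\beta'}\|_Y\le C\lambda_j^2$, and (2.1)–(2.2) give the third. ∎

## 3. Combination technique

For a family $(v^\beta)_{\beta\in\mathbb F}$ and a finite set $\mathcal I\subset\mathbb F$, define the hierarchical surpluses and the CT approximation by

$$
\Delta v^\beta=\sum_{\substack{e\in\{0,1\}^{\mathbb N}\\ \beta-e\in\mathbb F}}(-1)^{|e|}v^{\beta-e},\qquad
\mathcal M_{\mathcal I}(v)=\sum_{\beta\in\mathcal I}\Delta v^\beta .
$$

The formulae entering one surplus have $W_\beta=\prod_j(2\beta_j-1)$ nodes in total, and we measure the work by $W(\mathcal I)=\sum_{\beta\in\mathcal I}W_\beta$. Since the controls are bounded,

$$
\|u-\mathcal M_{\mathcal I}(u)\|\le C\,W(\mathcal I)\qquad\text{for }\mathcal I\ne\emptyset.\tag{3.1}
$$

The a-priori sets of [12, Section 4.2], normalized so that $\mathbf 1$ has level zero, are

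$$
\mathcal I(L)=\{\beta:\gamma(\beta)\le L\},\qquad \gamma(\beta)=\sum_j\gamma_j(\beta_j),\qquad \gamma_j(n)=g_j(n-1)+\log\tfrac{n+1}2 .
$$

We allow any rates $g_j>0$ with $g_j=g\log j+O(1)$ for some $g>0$. The natural value is $g=2s$. For $\sigma\ge1/g$ we have

$$
Z(\sigma):=\sum_{\beta\in\mathbb F}W_\beta e^{-\sigma\gamma(\beta)}=\prod_j\Big(1+\sum_{n\ge2}(2n-1)e^{-\sigma\gamma_j(n)}\Big)\le\exp\Big(C\sum_je^{-\sigma g_j}\Big).
$$

Hence, for $\eta>0$ and $\sigma>1/g$,

$$
Z(1/g+\eta)\le Ce^{C/\eta},\qquad W(\mathcal I(L))\le Z(\sigma)e^{\sigma L}.\tag{3.2}
$$

## 4. Complexity analysis

### 4.1. Divergence of the a-priori construction

By Lemma 2.1, resolving the $j$-th variable changes $w^\beta$ by at most $Cj^{-2s}$. Our first hypothesis says that this order is attained at one point of the free boundary, for a positive fraction of the variables.

**Assumption 1.** There is a point $x_0\in D$ with $w^{\mathbf 1}(x_0)\in\{a,b\}$ and $\nabla w^{\mathbf 1}(x_0)\ne0$. We call such a point *regular*. There are also a set $\mathcal J\subset\mathbb N$ of positive lower density and $c_*>0$ such that

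$$
|w^{\beta+e_j}(x_0)-w^\beta(x_0)|\ge c_*j^{-2s}\qquad\text{for all } j\in\mathcal J\text{ and }\beta\in\mathbb F\text{ with }\beta_j=1 .
$$

**Theorem 4.1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$,*

$$
\limsup_{L\to\infty}\frac{\|u-\mathcal M_{\mathcal I(L)}(u)\|}{W(\mathcal I(L))^{1-\varepsilon}}=\infty .
$$

*Suppose in addition that, on a neighbourhood of $x_0$, we have $\phi,y_d\in C^5$ and $\sum_jj^{-s}\|\psi_j\|_{C^5}<\infty$. Then the same holds with $w$ in place of $u$.*

By (3.1), the exponent $1$ cannot be increased. The theorem implies $\sum_\beta\|\Delta u^\beta\|=\infty$, so the absolute convergence on which the CT is based fails. Each set $\mathcal I(L)$ involves finitely many variables and finitely many OCPs. Consequently, for truncated expansions and convergent spatial discretizations, the CT on these sets has no stability bound that is uniform in the level, the number of variables and the mesh.

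### 4.2. Arbitrary multi-index sets and coefficients

One may hope to avoid Theorem 4.1 by choosing the multi-indices adaptively, by optimizing the coefficients, or by projecting at the end. We examine these options under a sign condition.

**Assumption 2.** There are an open ball $\omega\Subset D$, on which $w-a$ changes sign, and $c_*>0$ such that

$$
w-w^\beta\ge c_*\sum_{j:\,\beta_j=1}j^{-2s}\quad\text{on }\omega,\qquad\text{for all }\beta\in\mathbb F .
$$

Let $\mathbb F_W$ be the set of all $\beta$ with at most $W$ nodes, and put $\tau_W=(\log W)^{1-2s}$.

To cover nonlinear post-processing, we also consider (1.1) with an additional cost $\nu\int_Dh\,(u-a)$, where $h\ge0$. Its optimality condition reads $u_h=P(w_h-h)$, $\nu w_h=\mathcal A^\infty u_h$. An *adjoint-based method of size $W$* is any deterministic procedure of the following form.

- It solves tensor product versions of this problem for adaptively chosen $\beta\in\mathbb F_W$.
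- It computes a function $\widehat w$ from their controls, states, adjoint variables and optimal values, and from all problem data other than $h$.
- It returns $P(\widehat w-h)$.

The formula of [13], used with the rules $Q^\beta$, has this form.

**Theorem 4.2.** *Under Assumption 2, the following hold for all sufficiently large $W$.*

1. *Every $v\in\operatorname{span}\{u^\beta:\beta\in\mathbb F_W\}$ satisfies*
$$\|u-v\|\ge\|u-P(v)\|\ge c\,\tau_W^{3/2}.$$
2. *Let $d=1$, let $\phi$, $y_d$ and all $\psi_j$ be constant on $\omega$, and let $w'\neq0$ on $\omega$. Then every $v\in\operatorname{span}\{w^\beta:\beta\in\mathbb F_W\}$ satisfies*
$$\|u-P(v)\|\ge c\,\tau_W^{11/2}.$$
3. *Fix an integer $k\ge1$. For every adjoint-based method of size $W$ there is a smooth $h\ge0$ with $\|h\|_{C^k}\le1$ for which the error is at least $c_k\tau_W^{k+d}$.*

Only the size of each single OCP is restricted here, and any number of them may be solved. In the first case, an accuracy $\varepsilon$ requires at least one OCP with $\exp(c\,\varepsilon^{-2/(6s-3)})$ nodes.

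### 4.3. A corrected combination technique

For affine maps on $L^2(D)$ put $\|\mathcal A\|=\sup_v\|\mathcal Av\|/(1+\|v\|)$. Choose $\beta_0\in\mathbb F$ and finite sets $\mathcal I_n$ such that

$$
\|H^\infty-H^{\beta_0}\|\le\frac\nu8,\qquad\|\mathcal A^\infty-\mathcal M_{\mathcal I_n}(\mathcal A)\|\le2^{-n}\frac\nu8 .\tag{4.1}
$$

Starting from an admissible $u_0$, define

$$
u_{n+1}=\operatorname*{argmin}_{a\le v\le b}\ J^{\beta_0}(v)-\big((\mathcal M_{\mathcal I_n}(\mathcal A)-\mathcal A^{\beta_0})u_n,\;v\big)_{L^2(D)} .\tag{4.2}
$$

Each step solves one convex OCP with a fixed tensor product formula. Negative coefficients enter only through a linear term. We charge step $n$ the work $W(\mathcal I_n)+W_{\beta_0}$, and denote by $\mathcal W_n$ the total work needed to compute $u_n$.

**Theorem 4.3.** *For every $r\in(1,2s-1)$ there are $\beta_0$ and $\mathcal I_n$ satisfying (4.1) such that $\|u-u_n\|\le C\,\mathcal W_n^{-r}$ for $n\geq1$. Neither assumption is needed, and the box may be replaced by any nonempty closed convex subset of $L^2(D)$.*

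## 5. Discussion on the validity of the assumptions

### 5.1. A criterion on the nominal problem

Suppose that the nominal problem has a regular point $x_0$ and is *strictly complementary*, meaning that $\{w^{\mathbf 1}\in\{a,b\}\}$ has measure zero. Let $\chi$ be the indicator of $\{a<w^{\mathbf 1}<b\}$, and put $y^{\mathbf 1}=S_0(\phi+u^{\mathbf 1})$ and $p^{\mathbf 1}=\nu w^{\mathbf 1}$. Take $K$ centred at $x_0$ in Lemma 2.1.

The operator $\nu+S_0^2\chi$ is injective, as one sees by testing $(\nu+S_0^2\chi)v=0$ with $\chi v$. By the Fredholm alternative it is invertible on $L^2(D)$, and hence on $Y$. For $\psi\in L^\infty(D)$, let $S_t$ be the solution operator with coefficient $e^{t\psi}$. We define the quadratic form

$$
q(\psi)=\Big[(\nu+S_0^2\chi)^{-1}\,\partial_t^2\big|_{t=0}\,S_t\big(y_d-S_t(\phi+u^{\mathbf 1})\big)\Big](x_0).
$$

It is continuous on $L^\infty(D)$ by the proof of Lemma 2.1.

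**Proposition 5.1.**

1. *In this situation, suppose that $|q(\psi_j)|\ge c$ on a set of indices of positive lower density. Then Assumption 1 holds for all sufficiently small $\lambda$.*
2. *The form $q$ never vanishes identically on $C_c^\infty(D)$. In particular, the condition of part 1 holds almost surely if the $\psi_j$ are drawn independently from a law with full support in the unit ball of $C^1(\overline D)$.*
3. *Let $D=(0,1)$, $\phi=1$, $y_d=\sin\pi x$ and $(\psi_j)=(1,\sin\pi x,\cos\pi x,\sin2\pi x,\dots)$, as in [12, Section 5]. There is $c_0>0$ such that Assumption 1 holds for every $\nu>0$, for $a=0<b\le c_0\min\{1,1/\nu\}$, and for all sufficiently small $\lambda$.*

*Proof.* **Part 1.** Let $\beta_j=1$, $\beta'=\beta+e_j$ and $v=w^{\beta'}-w^\beta$. Then $u^{\beta'}-u^\beta=\widetilde\chi v$ with $\widetilde\chi=\int_0^1\mathbb 1_{(a,b)}(w^\beta+tv)\,dt$. Thus (2.2) reads

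$$
(\nu+H^\beta\widetilde\chi)v=(\mathcal A^{\beta'}-\mathcal A^\beta)u^{\beta'} .
$$

Let $\lambda\to0$. All limits below are uniform in $\beta$ and $j$. By Lemma 2.1, $w^\beta,w^{\beta'}\to w^{\mathbf 1}$ in $L^2$, and $H^\beta\to S_0^2$ as operators from $L^2$ to $Y$. Strict complementarity gives $\widetilde\chi\to\chi$ in $L^3$. Since $S_0^2$ is bounded from $L^{6/5}$ to $Y$, we obtain $H^\beta\widetilde\chi\to S_0^2\chi$ in norm on $Y$.

The difference of the two-point and one-point formulae is one sixth of an average of the second derivative. By Lemma 2.1(2), $\partial_j^2\mathcal A(\zeta)-\partial_j^2\mathcal A(0)=O(\lambda\lambda_j^2)$ as a map into $Y$. Therefore

$$v(x_0)=\tfrac16\lambda_j^2\big(q(\psi_j)+o(1)\big).$$

**Part 2.** The functional $f\mapsto[(\nu+S_0^2\chi)^{-1}f](x_0)$ equals $\nu^{-1}\delta_{x_0}+r_1$ for some $r_1\in L^2(D)$. Put $R=\nu^{-1}G_0+S_0r_1\in L^2(D)$, where $G_0$ is the Green function of $S_0$ with pole $x_0$.

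Take $\psi^{(n)}=\vartheta(x)\cos(nx_1)$, where $\vartheta\in C_c^\infty(D\setminus\{x_0\})$ and $|\vartheta|\le1$. For real $t$, the laminate $e^{t\psi^{(n)}}$ homogenizes to its harmonic mean in the first direction and its arithmetic mean in the others [1]. The limit coefficient is thus

$$
I+\tfrac14t^2\vartheta^2M+O(t^4),\qquad M=\operatorname{diag}(-1,1,\dots,1).
$$

The adjoint variables are holomorphic in $|t|<1$, and uniformly bounded in $H^1(D)$ and in $H^2$ near $x_0$. By Vitali's theorem, their second derivatives at $t=0$ converge in $L^2(D)$ and uniformly near $x_0$. Computing the first variation in the direction $\frac12\vartheta^2M$ gives

$$
\lim_{n\to\infty}q(\psi^{(n)})=-\frac12\int_D\vartheta^2\big(M\nabla R\cdot\nabla p^{\mathbf 1}-M\nabla S_0R\cdot\nabla y^{\mathbf 1}\big).
$$

If $q\equiv0$, the bracket vanishes almost everywhere. The functions $S_0r_1$ and $S_0R$ lie in $H^2_{\rm loc}$, and $\nabla p^{\mathbf 1},\nabla y^{\mathbf 1}$ are continuous. Hence $\nabla G_0\cdot M\nabla p^{\mathbf 1}$ would be in $L^6$ near $x_0$, and continuous if $d=1$. This is impossible, because $M\nabla p^{\mathbf 1}(x_0)\ne0$ and the singular part of $\nabla G_0$ is a nonzero multiple of $(x-x_0)|x-x_0|^{-d}$.

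For random modes, $|q(\psi_j)|\ge c$ therefore has positive probability for some $c$, and the law of large numbers applies.

**Part 3.** Let $\rho=x(1-x)$ and $b\le1$. Then $0\le y^{\mathbf 1}\le\rho$, $y_d\ge3\rho$ and $S_0\rho\ge\rho/12$. So $\nu w^{\mathbf 1}=S_0(y_d-y^{\mathbf 1})$ is strictly concave and at least $\rho/6$. If $\nu b<1/24$, the nominal problem is strictly complementary and has two regular points, and $\int\chi\le C\nu b$.

As $j\to\infty$, one-dimensional homogenization gives $S_t\to(1+t^2/4+O(t^4))S_0$. By Vitali's theorem, $q(\psi_j)\to\frac12v(x_0)$, where

$$
(\nu+S_0^2\chi)v=S_0(y_d-2y^{\mathbf 1}).
$$

The right-hand side lies between $\rho/12$ and $\rho/2$. Since $|S_0^2f|\le C\rho\|f\|_{L^1}$, the operator $\nu^{-1}S_0^2\chi$ has norm at most $Cb$ with respect to $\|\cdot/\rho\|_\infty$. For small $b$, the Neumann series gives $\nu v\ge\rho/24$. Thus $v(x_0)>0$ and part 1 applies. ∎

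### 5.2. Two families with arbitrary amplitude

Let $\phi=-1$ and $y_d=0$, so that $\nu w^\beta=H^\beta(1-u^\beta)$. We consider two families.

**(E1)** The domain $D$ is arbitrary, $V=H_0^1(D)$, $\psi_j\equiv1$, and $\omega\Subset D$ is any ball.

**(E2)** We take $D=(0,1)$, $V=\{v\in H^1:v(0)=0\}$ and $\omega=(\frac12,\frac34)$. The modes satisfy $\int_0^{1/2}\psi_j^2\ge c$ and, for all $j,k\ge1$,

$$
\iint_{(0,1)^2}(\psi_j(t)+\psi_j(t'))^{2k}\le C_0\iint_{(0,1/2)^2}(\psi_j(t)+\psi_j(t'))^{2k}.\tag{5.1}
$$

The trigonometric modes of Proposition 5.1(3) satisfy (5.1) with $C_0=16$. Indeed, $|\psi_j|$ has the same distribution on every quarter period, and $\psi_j$ has a common sign on at least half of the quarter periods in $(0,\frac12)$. Modes that are constant on $(\frac14,1)$ satisfy (5.1) with $C_0=9$.

**Proposition 5.2.** *In (E1) or (E2), fix any $\lambda>0$ and $0\le\hat a<\hat b$. Let $a=\hat a/\nu$ and $b=\hat b/\nu$. The following hold for all sufficiently large $\nu$.*

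1. *Assumption 1 holds if $H^{\mathbf 1}1$ takes the value $\hat a$ or $\hat b$ at a point of $\omega$ where its gradient is nonzero.*
2. *Assumption 2 holds if $H^\infty1-\hat a$ changes sign in $\omega$.*

The functions $H^{\mathbf 1}1$ and $H^\infty1$ are positive and nonconstant on $\omega$, so each condition holds for a nonempty open set of bounds. In (E2), formula (5.3) below gives $w'>0$ on $\omega$. Thus Theorem 4.2(2) applies to modes that are constant on $(\frac14,1)$.

*Proof.* Let $m_n(t)$ be the $n$-point Gauss–Legendre approximation of $m_\infty(t)=\mathbb E[e^{t\zeta_1}]$. These are even power series with $1\le m_n\le e^{t^2/2}$. By the error formula of Gaussian quadrature, $m_\infty-m_n$ has nonnegative Taylor coefficients. So does $m_2-m_1$. The coefficient of $t^2$ in $m_2-m_1$ and in $m_\infty-m_1$ is $1/6$.

Let $\beta'=\infty$, or let $\beta'=\beta+e_j$ with $\beta_j=1$. Put $d_i=m_{\beta_i'}-m_{\beta_i}$ and $T=H^{\beta'}-H^\beta$. For $|t_i|\le2\lambda_i$, telescoping gives

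$$
\sum_id_i(t_i)\le\prod_im_{\beta'_i}(t_i)-\prod_im_{\beta_i}(t_i)\le C\sum_id_i(t_i).
$$

We claim that $T$ preserves positivity and that

$$
\inf_\omega T1\ge c\,\|T1\|_\infty,\qquad \inf_\omega T1\ge c\sum_{i:\,\beta_i=1<\beta_i'}i^{-2s}.\tag{5.2}
$$

In (E1) this follows from $H^\beta=\prod_im_{\beta_i}(2\lambda_i)\,S_0^2$ and the maximum principle.

In (E2) we have $Sf(x)=\int_0^x\kappa^{-1}(t)\int_t^1f\,dt$. With $t_i=\lambda_i(\psi_i(t)+\psi_i(t'))$, this gives

$$
H^\beta f(x)=\int_0^x\!\!\int_0^1\prod_im_{\beta_i}(t_i)\,\big(1-\max\{t,t'\}\big)\Big(\int_{t'}^1f\Big)\,dt'\,dt .\tag{5.3}
$$

Hence $T$ preserves positivity, and

$$
\inf_\omega T1\ge\frac14\sum_i\iint_{(0,1/2)^2}d_i(t_i),\qquad \|T1\|_\infty\le C\sum_i\iint_{(0,1)^2}d_i(t_i).
$$

Applying (5.1) to each Taylor coefficient gives the first bound in (5.2). Keeping only the quadratic terms gives the second.

Now let $\nu\ge2\hat b$, so that all controls take values in $[0,\frac12]$. Put $C_H=\sup_\beta\|H^\beta1\|_\infty$. By (2.2),

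$$\nu(w^{\beta'}-w^\beta)=T(1-u^{\beta'})-H^\beta(u^{\beta'}-u^\beta).$$

It follows that $\|w^{\beta'}-w^\beta\|_\infty\le\|T1\|_\infty/(\nu-C_H)$. For large $\nu$ we obtain, on $\omega$,

$$
\nu(w^{\beta'}-w^\beta)\ge\tfrac12T1-\frac{C_H}{\nu-C_H}\|T1\|_\infty\ge\tfrac14T1 .
$$

Together with (5.2), this proves the inequalities in both assumptions. Finally, $\nu w^\beta-H^\beta1=O(1/\nu)$ in $C^1(\overline\omega)$, which provides the regular point and the sign change. ∎

**Remark 5.3 (The constraint causes the divergence).** Remove the bounds in (E1). Then

$$u^\beta=U\Big(\sum_j\log m_{\beta_j}(2\lambda_j)\Big),\qquad U(t)=e^tS_0^2(\nu+e^tS_0^2)^{-1}1 .$$

The function $U$ is holomorphic and bounded for $|\operatorname{Im}t|<\pi/2$, so $\|U^{(k)}\|\le Ck!$ on $\mathbb R$. If $\beta$ has $k$ entries larger than one, it follows that $\|\Delta u^\beta\|\le Ck!\prod_{\beta_j>1}\delta_j(\beta_j)$, where

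$$\delta_j(n)=\Big|\log\frac{m_n(2\lambda_j)}{m_{n-1}(2\lambda_j)}\Big|\le C\frac{(2\lambda_j)^{2n-2}}{(2n-2)!}.$$

For $0<g\sigma<2s-1$, the numbers $\epsilon_j=\sum_{n\ge2}e^{\sigma\gamma_j(n)}\delta_j(n)=O(j^{g\sigma-2s})$ are summable. Hence

$$
\sum_\beta e^{\sigma\gamma(\beta)}\|\Delta u^\beta\|\le C\int_0^\infty e^{-t}\prod_j(1+t\epsilon_j)\,dt<\infty .
$$

By (3.2), the CT on the same sets $\mathcal I(L)$ then converges at every rate below $2s-1$ in the work.

## 6. Conclusions

A box constraint can turn a CT of arbitrarily high algebraic order into one whose error grows almost linearly in the work along a subsequence. Under a sign condition, no other linear combination of tensor product controls converges algebraically. The sparse grid rate is recovered by applying the CT to the adjoint variable at a common control, which depends holomorphically on the random variables.

The lower bounds concern tensor product Gauss–Legendre formulae, algebraically decaying amplitudes and exact spatial solves. They do not contradict the theorems of [12, 13], and they say nothing about the Monte Carlo variant of [13]. We leave open whether the projected approximation $P(\mathcal M_{\mathcal I(L)}(w))$ converges at all under Assumption 1.

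## 7. Appendix

We begin with a lemma on propagation of smallness.

**Lemma 7.1.** *Let $\eta_0>0$, and let $F_n$ be holomorphic near the half-plane $\operatorname{Re}\eta\ge-\eta_0$. Suppose that, with constants independent of $n$,*

1. *$|F_n|\le e^{Cn}$ on this half-plane,*
2. *$|F_n(\eta)|\le Ce^{C/\operatorname{Re}\eta}$ for $\operatorname{Re}\eta>0$,*
3. *$|F_n|\le Ce^{-cn}$ on the real interval $[1/n,2/n]$.*

*Then $F_n(\eta_1)\to0$ for every $\eta_1>0$.*

*Proof.* Let $n$ be large and $r=n^{-1/3}$. The three-lines theorem on the strip $-\eta_0\le\operatorname{Re}\eta\le8r$ gives

$$\log|F_n(\eta)|\le C(nr+1/r)\le Cn^{2/3}\qquad\text{for }|\eta|\le8r .$$

Interpolate $F_n$ at $k=\lceil n^{3/4}\rceil$ equispaced points of $[1/n,2/n]$. For $|\eta|\le2r$, Lagrange's formula bounds the interpolant by $Ck(nk)^ke^{-cn}$. Hermite's formula on the circle $|\eta|=8r$ bounds the remainder by $2(3/7)^ke^{Cn^{2/3}}$. Therefore

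$$\log|F_n(\eta)|\le-cn^{3/4}\qquad\text{for }|\eta|\le2r .$$

This disc contains the segment $\{r+it:|t|\le r\}$. In the half-plane $\operatorname{Re}\eta>r$, the segment has harmonic measure at least $cr$ as seen from $\eta_1$, and $|F_n|\le Ce^{C/r}$ there. The two-constants theorem yields

$$\log|F_n(\eta_1)|\le Cn^{1/3}-cn^{5/12}\to-\infty .\qquad∎$$

### 7.1. Proof of Theorem 4.1

Suppose that the first assertion fails. By (3.2), there is $\sigma_0\in(0,1/g)$ such that

$$
\|\mathcal M_{\mathcal I(L)}(u)\|\le Ce^{\sigma_0L}\qquad\text{for all }L\ge0 .\tag{7.1}
$$

**Step 1: a functional that detects the kink.** Put $\xi=\nabla w^{\mathbf 1}(x_0)/|\nabla w^{\mathbf 1}(x_0)|$ and $X(\beta)=w^\beta(x_0)$. Let $\varphi_\delta\ge0$ be a standard mollifier supported in the ball of radius $\delta/4$. For small $\delta$ define

$$
\Lambda_\delta(v)=\frac1\delta\int\varphi_\delta(x-x_0)\big[2v(x)-v(x+\delta\xi)-v(x-\delta\xi)\big]dx,\qquad f^\beta=\Lambda_\delta(u^\beta).
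$$

Then $|\Lambda_\delta(v)|\le C\delta^{-1-d/2}\|v\|$. We claim that, with constants independent of $\delta$ and $\beta$,

$$
|f^\beta|\le C,\qquad |f^\beta|\le C\delta^\theta\ \text{ if }\operatorname{dist}(X(\beta),\{a,b\})>C_1\delta,\qquad |f^{\mathbf 1}|\ge c .\tag{7.2}
$$

The first bound holds because the $u^\beta$ are uniformly Lipschitz near $x_0$. In the second case, for $C_1$ large, $u^\beta$ coincides on $B(x_0,2\delta)$ with $a$, with $b$ or with $w^\beta$, and Lemma 2.1(1) applies.

For the third bound, replace $w^{\mathbf 1}$ by its linearization at $x_0$. This changes $f^{\mathbf 1}$ by $O(\delta^\theta)$. The bracket then equals $\pm|\nabla w^{\mathbf 1}(x_0)|\,(\delta-|\xi\cdot(x-x_0)|)$, with a fixed sign, and (7.2) follows.

**Step 2: the Laplace transform.** Define

$$
F(z)=\int_0^\infty e^{-zL}\Lambda_\delta\big(\mathcal M_{\mathcal I(L)}(u)\big)\,dL .
$$

By (7.1), $F$ is holomorphic for $\operatorname{Re}z>\sigma_0$, and

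$$
|F(z)|\le\frac{C\delta^{-1-d/2}}{\operatorname{Re}z-\sigma_0}.\tag{7.3}
$$

Since $|\Delta f^\beta|\le CW_\beta$, we may integrate term by term when $\operatorname{Re}z>1/g$. This gives

$$
zF(z)=\sum_{\beta\in\mathbb F}e^{-z\gamma(\beta)}\Delta f^\beta,\qquad |F(z)|\le C\,Z(\operatorname{Re}z).\tag{7.4}
$$

For real $z>1/g$, let $B$ be a random multi-index with independent entries and

$$\mathbb P_z(B_j\ge n)=e^{-z\gamma_j(n)}.$$

By the Borel–Cantelli lemma, $B\in\mathbb F$ almost surely. We have $f^B=\sum_{\beta\le B}\Delta f^\beta$ and $\mathbb P_z(B\ge\beta)=e^{-z\gamma(\beta)}$. Fubini's theorem therefore gives

$$
zF(z)=\mathbb E_z[f^B].\tag{7.5}
$$

As $z\to\infty$, $\mathbb P_z(B=\mathbf 1)\to1$. By (7.2), there is a real $z_1>1/g$, independent of $\delta$, such that

$$
|F(z_1)|\ge c .\tag{7.6}
$$

**Step 3: the random free boundary avoids $x_0$.** Since $\mathcal J$ has positive lower density, there is $A_0$ such that $\#(\mathcal J\cap(t,A_0t])\ge t$ for all large $t$. For a large constant $A\ge A_0$, consider the disjoint blocks

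$$\mathcal J_k=\mathcal J\cap(A^k,A_0A^k],\qquad k=1,\dots,n .$$

By Lemma 2.1(3), changing the $j$-th entry changes $X$ by at most $C_2j^{-2s}$. We fix $A$ so large that, for every $k$,

$$
C_2\sum_{l>k}A^{-2sl}\le\tfrac12c_*(A_0A^k)^{-2s}.\tag{7.7}
$$

Let $z-1/g\in[1/n,2/n]$. For $j\le A_0A^n$, both $\mathbb P_z(B_j\ge2)$ and $\mathbb P_z(B_j=2)$ lie between $c/j$ and $C/j$, and $\mathbb P_z(B_j=1)\ge c$. Hence there is $\pi_0>0$, independent of $k$, $n$ and $z$, such that each of the following events has probability at least $\pi_0$:

- all entries in $\mathcal J_k$ equal $1$;
- exactly one entry in $\mathcal J_k$ equals $2$, and the others equal $1$.

We may therefore generate the blocks independently, as follows. With probability $2\pi_0$, draw an index $j_k\in\mathcal J_k$ according to the conditional law given the second event. Let a fair coin decide whether $B_{j_k}$ is $1$ or $2$, and set the other entries of the block to $1$. With probability $1-2\pi_0$, draw the block from the remaining part of its law.

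Condition on everything except the coins, and let $N$ be the number of coins. Consider two different outcomes, and let $k$ be the first block in which they differ. By Assumption 1, flipping that coin changes $X$ by at least $c_*(A_0A^k)^{-2s}$. By (7.7), the later coins compensate at most half of this change. So the $2^N$ possible values of $X$ are pairwise at distance at least $\frac12c_*(A_0A^n)^{-2s}$.

Choose

$$\delta=\delta_n=\frac{c_*}{8C_1}(A_0A^n)^{-2s}.$$

Then at most one outcome puts $X$ within $C_1\delta$ of $a$, and at most one puts it within $C_1\delta$ of $b$. Thus

$$
\mathbb P_z\big(\operatorname{dist}(X(B),\{a,b\})\le C_1\delta\big)\le2\,\mathbb E[2^{-N}]=2(1-\pi_0)^n .
$$

With (7.2) and (7.5), we obtain

$$
|F(z)|\le C\delta_n^\theta+C(1-\pi_0)^n\le Ce^{-cn}\qquad\text{for }z-1/g\in[1/n,2/n].\tag{7.8}
$$

**Step 4: conclusion.** Let $F_n(\eta)=F(1/g+\eta)$ with $\delta=\delta_n$, and let $\eta_0=\frac12(1/g-\sigma_0)$. The first hypothesis of Lemma 7.1 follows from (7.3). The second follows from (7.4) and (3.2), and the third is (7.8). Hence $F_n(z_1-1/g)\to0$, which contradicts (7.6).

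**Step 5: the adjoint variable.** Under the additional hypotheses, consider the state $y$ and the adjoint variable $p$ of $u^\beta$ at any node. Since $u^\beta$ is Lipschitz, interior Schauder estimates bound $y$ in $C^{2,\theta}$ and $p$ in $C^{4,\theta}$ near $x_0$, uniformly in $\beta$ and in the node. Writing $\nabla^2$ for the Laplacian, we have

$$
\nabla^2p=\kappa^{-1}(y-y_d)-\nabla\log\kappa\cdot\nabla p,\qquad \nabla^2y=-\kappa^{-1}(\phi+u^\beta)-\nabla\log\kappa\cdot\nabla y .
$$

Apply $\nabla^2$ to the first identity, insert the second, and apply $Q^\beta$. This gives

$$
\nu\nabla^4w^\beta=-Q^\beta[\kappa^{-2}]\,u^\beta+R^\beta,
$$

where $Q^\beta[\kappa^{-2}]$ and $R^\beta$ are uniformly bounded in $C^{1,\theta}$ near $x_0$. Since $Q^{\mathbf 1}[\kappa^{-2}]=1$, the numbers $f^\beta=\Lambda_\delta(\nabla^4w^\beta)$ satisfy (7.2). Moreover $|\Lambda_\delta(\nabla^4v)|\le C\delta^{-5-d/2}\|v\|$. Steps 2–4 now apply to $w$, with only the power of $\delta$ in (7.3) changed. ∎

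### 7.2. Proof of Theorem 4.2

A multi-index in $\mathbb F_W$ has at most $\log_2W$ entries larger than one. By Assumption 2, on $\omega$,

$$
w-w^\beta\ge c_*\sum_{j>\log_2W}j^{-2s}\ge\tau:=c\,\tau_W .
$$

Let $\Sigma=\{x\in\omega:a<w(x)<a+\tau\}$. For large $W$,

$$
u=w,\qquad w^\beta<a,\qquad u^\beta=a\qquad\text{on }\Sigma,\text{ for all }\beta\in\mathbb F_W .\tag{7.9}
$$

Choose two congruent closed balls in $\omega$ on which $w<a$ and $w>a$, respectively. The function $w$ is Lipschitz on $\omega$. On each segment joining corresponding points of the two balls, it therefore takes values in $(a+t_1,a+t_2)$ on a set of length at least $c(t_2-t_1)$, provided $t_2$ is small. By Fubini's theorem, for large $W$,

$$
|\{x\in\omega:a+t_1<w<a+t_2\}|\ge c\,(t_2-t_1)\qquad\text{for }0\le t_1<t_2\le\tau .\tag{7.10}
$$

**Part 1.** The first inequality holds because $u=P(u)$. By (7.9), $P(v)$ is constant on $\Sigma$. This constant differs from $w$ by at least $\tau/6$ on one of the two parts of $\Sigma$ where $w<a+\tau/3$ or $w>a+2\tau/3$. Now (7.10) gives $\|u-P(v)\|^2\ge c\tau^3$.

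**Part 2.** On $\omega$ we have

$$\nu(w^\beta)^{(4)}=-Q^\beta[\kappa^{-2}](\phi+u^\beta),$$

and the factor $Q^\beta[\kappa^{-2}]$ is constant. The set $\Sigma$ is an interval of length at least $c\tau$, on which $|w'|\ge c$. By (7.9), $v$ is a polynomial of degree at most four on $\Sigma$. Hence $P(v)$ is such a polynomial on a subinterval $\Sigma'$ of length at least $|\Sigma|/9$.

On the other hand, $w^{(5)}=-\nu^{-1}\mathbb E[\kappa^{-2}]w'$ has a fixed sign and modulus at least $c$ on $\Sigma$. Let $\vartheta\ge0$ be a fixed bump function of height one, rescaled to $\Sigma'$. Then

$$
c\,|\Sigma'|\le\Big|\int w^{(5)}\vartheta\Big|=\Big|\int(u-P(v))\,\vartheta^{(5)}\Big|\le C|\Sigma'|^{-9/2}\|u-P(v)\| .
$$

**Part 3.** We use two facts about $H=H^\infty$. Its kernel is bounded on $D\times D$, because $S(\zeta)$ is self-adjoint and uniformly bounded from $L^2$ to $L^\infty$. Its kernel is also bounded below by a positive constant on $\omega\times\omega$, by the interior lower bound for Green functions [11].

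Take a point with $w=a+\tau/2$ on the segment joining the centres of the two balls above. Around it there is a ball $B_1\subset\omega$ of radius $c\tau$ on which $a+\tau/4<w<a+3\tau/4$. A rescaled bump function gives $h\in C_c^\infty(B_1)$ with

$$
0\le h\le\tau/8,\qquad\|h\|_{C^k}\le1,\qquad m:=\int h\ge c_k\tau^{k+d}.
$$

By (7.9), $P(w^\beta-h)=P(w^\beta)$ and $h(u^\beta-a)=0$ for $\beta\in\mathbb F_W$. So all these tensor product problems have the same solutions and optimal values for the costs $0$ and $h$. The method computes the same $\widehat w$ in both cases, and its two outputs agree outside $B_1$. It therefore suffices to show that $v=u-u_h$ satisfies

$$\epsilon:=\|v\|_{L^1(D\setminus B_1)}\ge c\,m .$$

Strong convexity gives $\|v\|\le\|h\|=o(\tau)$, and hence $\|w-w_h\|_\infty=\nu^{-1}\|Hv\|_\infty=o(\tau)$. Fix a closed ball $B_0\subset\omega$ on which $a<w<b$. For large $W$ it is disjoint from $B_1$, and neither control touches a bound on $B_0\cup B_1$. Thus

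$$v=h-\nu^{-1}Hv\qquad\text{on }B_0\cup B_1 .$$

Since $\|Hv\|_\infty\le C\|v\|_{L^1}$, we get $\|v-h\|_{L^1}\le\epsilon+C|B_1|\,\|v\|_{L^1}$. As $|B_1|\to0$, this implies

$$\|v-h\|_{L^1}\le2\epsilon+C|B_1|\,m .$$

On $B_0$ we then have

$$
\nu|v|=|Hv|\ge Hh-C\|v-h\|_{L^1}\ge c\,m-C\epsilon-C|B_1|\,m .
$$

Integrating over $B_0$ gives $\epsilon\ge c\,m$ for large $W$. ∎

### 7.3. Proof of Theorem 4.3

Suppose that $z_j$ lies within distance $\rho_j-1$ of $[-1,1]$, where $\sum_j\lambda_j(\rho_j-1)\le1$. Then $\operatorname{Re}\kappa(z)\ge c$ and $|\kappa(z)|\le C$. Hence $\mathcal A$ is holomorphic and uniformly bounded on every product of Bernstein ellipses with such parameters $\rho_j$.

We choose the parameters as in [2]. Fix $\varrho>1$ with $(\varrho-1)\sum_j\lambda_j\le\frac12$, and an integer $j_0$. For $k=\beta-\mathbf 1$, write $k'=(k_j)_{j>j_0}$. Set $\rho_j=\varrho+k_j/(2|k'|\lambda_j)$ if $j>j_0$ and $k_j\ge1$, and $\rho_j=\varrho$ otherwise.

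The difference of the formulae with $k_j+1$ and $k_j$ nodes has norm at most $2$ and annihilates polynomials of degree less than $2k_j$. The Chebyshev expansion therefore gives a factor $C_\varrho\rho_j^{-2k_j}$ for each $j$ with $k_j\ge1$. Using $n!\le n^n\le e^nn!$, we obtain

$$
\|\Delta\mathcal A^\beta\|\le E_\beta:=C\prod_{j\le j_0}\varrho^{-2k_j}\bigg(\frac{|k'|!}{k'!}\prod_{j>j_0}(C_3\lambda_j)^{k_j}\bigg)^2,
$$

where $C_3$ does not depend on $j_0$.

Put $p=1/(1+r)$, so that $\frac1{2s}<p<\frac12$. Since $2k_j+1\le3^{k_j}$, the multinomial theorem gives

$$
\sum_\beta E_\beta^pW_\beta^{1-p}\le C\sum_{n\ge0}\Big(3\sum_{j>j_0}(C_3\lambda_j)^{2p}\Big)^n,
$$

which is finite for large $j_0$. In particular, $\sum_\beta\Delta\mathcal A^\beta$ converges absolutely. Its rectangular partial sums are the maps $\mathcal A^\beta$. They tend to $\mathcal A^\infty$ as all entries tend to infinity, because $\mathcal A$ is continuous on $[-1,1]^{\mathbb N}$. This identifies the sum and provides $\beta_0$.

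The set $\mathcal I=\{\beta:E_\beta\ge tW_\beta\}$ satisfies $W(\mathcal I)\le Ct^{-p}$ and $\sum_{\beta\notin\mathcal I}E_\beta\le Ct^{1-p}$. So (4.1) can be achieved with $W(\mathcal I_n)\le C2^{n/r}$, and then $\mathcal W_n\le C2^{n/r}$.

The exact control solves (4.2) with the linear term $(\mathcal A^\infty-\mathcal A^{\beta_0})u$. Strong convexity and (4.1) give

$$
\|u_{n+1}-u\|\le\tfrac18\|u_n-u\|+\tfrac182^{-n}(1+\|u_n\|)\le\tfrac14\|u_n-u\|+C2^{-n}.
$$

Therefore $\|u_n-u\|\le C2^{-n}\le C\,\mathcal W_n^{-r}$. ∎
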